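# Continuous Dueling Bandit with an Arbitrary Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous dueling bandit, a link function converts the difference between the costs of two actions into a win probability. Existing regret bounds for convex costs restrict the slope or the shape of this function. We ask what the regret is without such restrictions, when the link is an unknown monotone Lipschitz function that may have any number of flat and steep parts. We give an algorithm with regret $(20s)^d\sqrt T$, up to a factor polynomial in $d$ and $\log T$, for every bounded convex cost. Here $d$ is the dimension and $s\in[1,d]$ is the Minkowski asymmetry of the action space. Lower bounds, valid even for a known link, show that the minimax regret on every convex body is $(1+s)^{\Theta(d)}\sqrt T$ up to logarithmic factors. It is $2^{\Theta(d)}\sqrt T$ on symmetric bodies and $d^{(1+o(1))d}\sqrt T$ on the simplex. The exponential factor is entirely the price of finding one distinguishable pair of actions.

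## 1 Introduction

A system that is tuned by asking its users to compare two settings can be modeled as a *dueling bandit* (Yue and Joachims, 2009). Each setting has a hidden cost, and a link function maps the difference of two costs to the probability of the user's answer. Kumagai (2017) proved an $O(\sqrt{T\log T})$ regret bound for strongly convex and smooth costs. In that result the link is three times differentiable, S-shaped, and has slope bounded away from zero.

The designer of the system has no control over the link. Users may be blind to differences below a threshold (Luce, 1956), or react to differences in several coarse grades. The hidden cost then cannot in general be minimized to high accuracy. However, dueling regret is measured in win probability, the same unit as the feedback. A flat link makes comparisons uninformative, but it also makes mistakes cheap. It is therefore natural to ask whether these two effects cancel for every link.

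We show that they cancel in the dependence on the horizon. In the dependence on the dimension they leave an exponential factor, whose base is governed by how far the action space is from being centrally symmetric.

### 1.1 Problem Setup

The action space $\mathcal A\subset\mathbb R^d$ is a known convex body, that is, a compact convex set with non-empty interior. In round $t=1,\dots,T$, the learner selects $x_t,x_t'\in\mathcal A$ and observes which one wins. Given the past, $x$ beats $y$ with probability $P(x\succ y)$. We use the regret of Kumagai (2017):

$$
Reg_T=\mathbb E\sum_{t=1}^T\big(r(x_t)+r(x_t')\big),\qquad r(x):=\sup_{y\in\mathcal A}P(y\succ x)-\tfrac12 .
$$

The *Minkowski asymmetry* $s$ of $\mathcal A$ is the least number such that $o-\mathcal A\subset s(\mathcal A-o)$ for some point $o$. It satisfies $1\le s\le d$, with $s=1$ for centrally symmetric bodies and $s=d$ for simplices (Grünbaum, 1963). In Sections 2–4 we take $o=0$, so that $-\mathcal A/s\subset\mathcal A$.

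### 1.2 Modeling Assumption

**Assumption 1.** There are a convex function $f:\mathcal A\to[0,1]$ and a function $\sigma:\mathbb R\to[0,1]$ such that $P(x\succ y)=\sigma(f(y)-f(x))$.

**Assumption 2.** The link $\sigma$ is non-decreasing, satisfies $\sigma(-z)=1-\sigma(z)$, and is $L$-Lipschitz for a known $L\ge1$.

The learner knows neither $f$ nor $\sigma$. The constant $L$ enters our bounds only through $\Lambda:=\log(dLT)$. Some continuity is needed, since with noiseless comparisons every action except an exact minimizer has regret $1/2$.

We write

$$
g:=\sigma-\tfrac12,\qquad G(x,y):=g(f(x)-f(y)),\qquad \Delta(x):=f(x)-\inf f .
$$

Thus $G(x,y)$ is the advantage of $y$ over $x$, and $r=g\circ\Delta$. For a value $v>0$ attained by $g$, let $H(v):=\min\{z:g(z)\ge v\}$. Then $g(H(v))=v$, and $g(z)\ge v$ if and only if $z\ge H(v)$.

### 1.3 Related Work and Our Contributions

**Continuous dueling bandit:** Yue and Joachims (2009) obtained regret $O(T^{3/4})$ for smooth S-shaped links, and Ailon et al. (2014) treated the linear link. The $\sqrt T$ bound of Kumagai (2017) depends on the minimum slope of the link. Lu et al. (2026) allow changing costs and require a known non-zero slope at the origin and bounded curvature. Their regret in cost is $O(T^{3/4})$ for convex costs and $\tilde O(\sqrt T)$ for smooth, strongly convex ones. For finitely many actions, a common assumption is the stochastic triangle inequality (Yue et al., 2012), which fails in our model. We know of no earlier $\sqrt T$ bound under Assumptions 1–2.

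**Optimization with noisy comparisons:** Jamieson et al. (2012) assume that $g$ grows at least like a power near zero, and Saha et al. (2022) make a similar assumption on $g'$. Chen et al. (2026) study smooth links with positive slope at zero. Threshold comparisons on finite sets were studied by Ajtai et al. (2016). The idea of ordering two indistinguishable items through a third goes back to Luce (1956), and it underlies our anchors.

**Bandits with numerical feedback:** When a convex cost is observed directly, regret $\mathrm{poly}(d)\sqrt T$ is attainable up to logarithms on every convex body (Agarwal et al., 2013; Bakhtiari et al., 2026). For a known link applied to a linear function, Rajaraman et al. (2024) separate an expensive burn-in from a cheap learning phase, and our algorithm has the same two-stage form. Dong et al. (2019) give exponentially hard instances for steep logistic links on specially chosen action sets.

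**Tools:** Our descent is a variant of the method of centers (Huard, 1967). It finds centers by combining the simplex-growing step of Lenstra (1983) with randomized smoothing as in Flaxman et al. (2005). The lower bounds use a change of measure in the style of Auer et al. (2002). They also make informative actions costly, as in partial monitoring (Cesa-Bianchi et al., 2006).

**Our contributions:**

- We prove regret $\tilde O((20s)^d\sqrt T)$ with no condition on the minimum slope or the shape of the link, and with no smoothness or strong convexity of the cost.
- We show that, once a distinguishable pair is known, the regret is polynomial in $d$ for every link.
- We prove the lower bound $(1+s)^{\Omega(d)}\sqrt T$ on every convex body.
- We prove the lower bound $d^{(1-o(1))d}\sqrt T$ on the simplex, so the exponent in the upper bound cannot be reduced.

## 2 Algorithm and Main Result

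### 2.1 Layered Search with Anchored Descent

We assume $T\ge400$ and stop the algorithm after $T$ rounds. The symbol $\mathsf P$ denotes a quantity of at most $(d\Lambda)^C$, where the absolute constant $C$ may change between occurrences. To *estimate $G(x,y)$ within $\xi$* means to average $\lceil C_0\Lambda/\xi^2\rceil$ comparisons of the pair, where $C_0$ is a large absolute constant.

We run the algorithm on $(1-\epsilon)\mathcal A$ with $\epsilon=1/(2LT)$, and rename this body $\mathcal A$. This raises $\inf f$ by at most $\epsilon$ and changes the regret by at most $1$. Every segment of the new body can be prolonged at both ends, inside the old body, by a fraction $\epsilon/(1+s)$ of its length. Hence $f$ is now continuous, and

$$
t\mapsto f(x+t(y-x))\ \text{ is }4dLT\text{-Lipschitz on }[0,1]\quad\text{for all }x,y\in\mathcal A. \tag{1}
$$

The descent maintains an *incumbent* $a$ and a noticeably worse *anchor* $b$. It finds a point deep inside the set of actions that beat $b$ noticeably. It then pulls $b$ toward that point until the difference is barely noticeable again.

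An epoch works in a convex body $D\subset\mathcal A$ at a level $u\in[T^{-1/2},1/2]$. Its parameters are

$$
n=\lceil\log_2\log_2T\rceil,\quad \kappa=2^{-n},\quad \alpha=\frac{\kappa}{9d},\quad N=\Big\lceil\frac{3\Lambda}{\alpha}\Big\rceil,\quad w=\frac{u}{10N},\quad u_i=u-5wi .
$$

We also put $v_k=u^{1-2^{-k}}$ and $y_k(x)=a+2^{n+1-k}(x-a)$. In step $i$ we set $Q(x)=1$ if $y_1(x)\notin D$, and otherwise

$$
Q(x)=\operatorname{clip}_{[0,1]}\max\Big\{\frac{u_i-w-G(b,x)}{w},\ \max_{1\le k\le n}\Big(\frac{2G(y_k(x),a)}{v_k}-1\Big)\Big\}. \tag{2}
$$

The first term asks whether $x$ beats the anchor. The other terms screen $x$, using short tests at points farther out on the ray from $a$.

To evaluate $Q(x)$ within $\xi\le1$ when $y_1(x)\in D$, we estimate $G(y_k(x),a)$ within $\xi v_k/2$ for $k=1,\dots,n$, in this order. We return $1$ as soon as an estimate is at least $v_k$. If none is, we estimate $G(b,x)$ within $\xi w$ and substitute all estimates into (2).

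> **Algorithm 1: Epoch$(D,a,b,u)$**
>
> For $i=0,\dots,N-1$:
> 1. Apply the procedure of Lemma 3 to $Q$ and obtain a point $c$.
> 2. By bisection, find $b'\in[c,b]$ with $u_i-4w\le G(b',c)\le u_i-3w$.
> 3. Estimate $G(b',a)$ within $w/2$. If the estimate is below $u_i-9w/2$, set $a\leftarrow c$.
> 4. Set $b\leftarrow b'$.

> **Algorithm 2: Descend$(D,a,b,u)$**
>
> 1. Run epochs on $D$ at levels $u,u/2,u/4$, passing the pair $(a,b)$ from each epoch to the next.
> 2. Continue with epochs on $\mathcal A$ at levels $u/8,u/16,\dots$, while the level is at least $T^{-1/2}$.
> 3. Play $(b,b)$ in all remaining rounds.

It remains to find a first pair. We search nested layers, starting near the boundary with coarse tests and moving inward as the tests become finer. Let

$$
K=(20s)^d,\qquad \lambda_j=1-(20s)^{-j},\qquad \mathcal A_j=\lambda_j\mathcal A,\qquad \gamma_j=K^j/\sqrt T,
$$

and let $J$ be the largest integer with $\gamma_J\le1$. For independent uniform points $U,V$ of $\mathcal A_j$, let $\pi_j$ be the law of a pair $(X,Y)$ chosen uniformly from

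$$
(V,U),\qquad(-V/s,U),\qquad(-U/s,U).
$$

To *test $(X,Y)$ at level $v$*, we estimate $G(X,Y)$ within $v/2$, and declare success if the estimate is at least $3v/2$.

> **Algorithm 3: Layered Search with Anchored Descent**
>
> 1. Test $\lceil\Lambda T^{1/4}\rceil$ pairs of independent uniform points of $\mathcal A$ at level $T^{-1/8}$. At the first success, switch to Descend$(\mathcal A,Y,X,T^{-1/8})$.
> 2. For $j=J,J-1,\dots,1$, and for every $i\ge0$ with $2^i\gamma_j\le1$, test $\lceil6\Lambda4^iK^j\rceil$ independent pairs from $\pi_j$ at level $2^i\gamma_j$. At the first success, switch to Descend$(\mathcal A_j,Y,X,\gamma_j)$.
> 3. If no test succeeded, play $(0,0)$ in all remaining rounds.

### 2.2 Main Result: Regret Bound

**Theorem 1.** There is an absolute constant $C$ such that, under Assumptions 1–2, Algorithm 3 satisfies

$$
Reg_T\le(20s)^d\,(d\Lambda)^C\sqrt T .
$$

The same algorithm avoids the exponential factor when distinguishable pairs are not rare.

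**Theorem 2.** Suppose in addition that $\Pr(G(U,V)\ge\gamma)\ge q$ for independent uniform points $U,V$ of the action space, where $\gamma,q>0$ are unknown. Then Algorithm 3 satisfies

$$
Reg_T\le(d\Lambda)^C\sqrt T+(2/\gamma)^8+(2/q)^4 .
$$

## 3 Regret Analysis

This section proves Theorems 1 and 2 from five lemmas, whose proofs are in the appendix.

Call a run *accurate* if every estimate, including the Monte Carlo averages used in Lemma 3, is within its stated error. Before the first failure, the algorithm makes at most $(C_0dLT)^{O(1)}$ estimates. By Hoeffding's inequality, each fails with conditional probability at most $2e^{-2C_0\Lambda}$. For large $C_0$, the run is therefore accurate with probability at least $1-1/T$. Lemmas 3–6 concern accurate runs.

### 3.1 Progress of the Anchor

A monotone function of a convex function is quasi-convex, which means that its sublevel sets are convex. This property suffices to find a deep point of a sublevel set from inexact values.

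**Lemma 3.** Let $Q:\mathbb R^d\to[0,1]$ be quasi-convex. Suppose that $Q=1$ outside a known convex body $D$, and that $Q=0$ on $a+\rho(D-a)$ for known $a\in D$ and $\rho\le1/4$ with $\log(1/\rho)=O(\Lambda)$. Using $\mathsf P$ evaluations of $Q$ within $1/\mathsf P$, one can find a point $c$ with the following property. For every $y$ with $Q(y)=0$, there is $z$ with $Q(z)\le1/2$ and

$$
c=\tfrac1{9d}\,y+\big(1-\tfrac1{9d}\big)z .
$$

Let $\Delta_D:=f-\min_Df$. Each step of an epoch moves $\Delta_D(b)$ a fraction $\alpha$ of the way toward the barely noticeable difference. This gives the next lemma, which involves no derivative of the link.

**Lemma 4.** Suppose that $a,b\in D$ and $G(b,a)\ge u$. During Epoch$(D,a,b,u)$, both points stay in $D$, and neither $f(a)$ nor $f(b)$ increases. At the end,

$$
G(b,a)\ge u/2,\qquad \Delta_D(b)\le H(u).
$$

After $k$ consecutive epochs on $D$ at levels $u,u/2,\dots$, we have $\Delta_D(a)\le H(u)/k$.

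### 3.2 Regret of the Descent

Without a triangle inequality, an action can be indistinguishable from a good incumbent and still have large regret. Convexity provides a substitute. Since $\Delta\big(\frac{a+y}2\big)$ is at most the average of $2\Delta(a)$ and $f(y)-f(a)$, we have

$$
r\Big(\frac{a+y}2\Big)\le\max\{g(2\Delta(a)),\,G(y,a)\}. \tag{3}
$$

Each screening test in (2) therefore bounds the regret of the next, longer test.

**Lemma 5.** Under the hypothesis of Lemma 4, an epoch lasts at most $\mathsf P/u^2$ rounds and plays only points of $D$. If initially $r(b)\le\Gamma$ and $g(2\Delta(a))\le\Gamma$, then its regret is at most $\mathsf P\,\Gamma/u^2$.

**Lemma 6.** Let $D=\lambda\mathcal A$ with $19/20\le\lambda\le1$, and let $a,b\in D$ satisfy $G(b,a)\ge u\ge8T^{-1/2}$. The regret of Descend$(D,a,b,u)$ is at most

$$
\mathsf P\cdot\Big(\frac{\max_Dr}{u^2}+\sqrt T\Big).
$$

### 3.3 Regret of the Search

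An unsuccessful search in one layer shows that the next inner layer has small regret.

**Lemma 7.** Let $j\ge1$ and $v>0$, and put $\pi:=\pi_j(G(X,Y)\ge v)$.

(i) If $Z$ is uniform on $\mathcal A$ or on $-\mathcal A/s$, then $\Pr(r(\lambda_{j-1}Z)\ge v)\le6K^j\pi$.

(ii) If $\pi<K^{-2j}/6$, then $r<v$ everywhere on $\mathcal A_{j-1}$.

**[Proof of Theorem 1]** The total regret never exceeds $T$, so events of probability $O(1/T)$ can be ignored. In an accurate run, a test at level $v$ succeeds if $G(X,Y)\ge2v$, and succeeds only if $G(X,Y)\ge v$. Step 1 lasts $O(\Lambda^2\sqrt T)$ rounds. By Lemma 6, a descent started from it has regret at most $\mathsf P\sqrt T$.

Call layer $j$ *quiet* if

$$
\pi_j\big(G(X,Y)\ge2^{i+1}\gamma_j\big)<4^{-i}K^{-j}/6\quad\text{for all }i\ge0 .
$$

This is a deterministic property of the instance. The inequality is automatic when $2^i\gamma_j>1$, so layer $J+1$ is quiet. Let $j^*$ be the largest non-quiet layer in $\{1,\dots,J\}$, with $j^*=0$ if there is none. If $j^*\ge1$, the probability that the run is accurate and passes through layer $j^*$ without success is at most $e^{-\Lambda}\le1/T$. We therefore need only consider layers $j\ge j^*$, and for these layer $j+1$ is quiet.

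For such $j$, Lemma 7(i) gives $\Pr(r(\lambda_jZ)\ge2^{i+1}\gamma_{j+1})\le4^{-i}$. Hence

$$
\mathbb E\,r(\lambda_jZ)\le2\gamma_{j+1}+\sum_{i\ge0}2^{i+2}\gamma_{j+1}4^{-i}=10\gamma_{j+1}. \tag{4}
$$

Lemma 7(ii), applied with the least $i$ such that $4^i\ge K^{j+1}$, gives

$$
\max_{\mathcal A_j}r\le4K^{(j+1)/2}\gamma_{j+1}. \tag{5}
$$

Both marginals of $\pi_j$ are mixtures of the two laws of $\lambda_jZ$. The complete schedule of layer $j\ge1$ has $O(\Lambda^3K^j/\gamma_j^2)=O(\Lambda^3TK^{-j})$ rounds. By (4), its expected regret is $O(\Lambda^3K\sqrt T)$, and stopping it early only reduces this amount. There are $O(\Lambda)$ layers.

If a descent starts from layer $j\ge1$, then (5) gives

$$
\frac{\max_{\mathcal A_j}r}{\gamma_j^2}\le4K^{(3-j)/2}\sqrt T\le4K\sqrt T .
$$

Its regret is therefore at most $\mathsf PK\sqrt T$ by Lemma 6. Finally, Step 3 matters only if $j^*=0$. In that case (4) gives $r(0)\le10\gamma_1$, so Step 3 costs at most $20K\sqrt T$. ∎

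**[Proof of Theorem 2]** Since $Reg_T\le T$, we may assume $T\ge\max\{(2/\gamma)^8,(2/q)^4,d^2\}$. The initial shrinking removes at most a fraction $d/T\le T^{-1/4}$ of all pairs. Each pair in Step 1 thus satisfies $G(X,Y)\ge2T^{-1/8}$ with probability at least $T^{-1/4}$. So Step 1 succeeds with probability $1-O(1/T)$, and Lemma 6 applies. ∎

## 4 Convergence Rate in Convex Optimization

Kumagai (2017) showed that dueling regret and regret in cost are equivalent up to the extreme slopes of the link. The equivalence fails for general links, but Markov's inequality still converts Theorem 1 into an optimization guarantee.

**Corollary 8.** Let $\hat x=x_t$ for a uniformly random round $t$ of Algorithm 3. For every $\varepsilon$ with $g(\varepsilon)>0$,

$$
\Pr\big(f(\hat x)-\inf f\ge\varepsilon\big)\le\frac{Reg_T}{T\,g(\varepsilon)}\le\frac{(20s)^d(d\Lambda)^C}{g(\varepsilon)\sqrt T}.
$$

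In fixed dimension, $\tilde O(g(\varepsilon)^{-2})$ comparisons therefore suffice to find an $\varepsilon$-optimal point. Up to logarithms, this is the number needed just to order two given actions whose costs differ by $\varepsilon$.

## 5 Lower Bound

For a convex body $F\subset\mathbb R^{d-m}$ containing $0$, the *$m$-fold pyramid over $F$* is

$$
\{(p,y)\in\mathbb R^m\times\mathbb R^{d-m}:\ p\ge0,\ \|p\|_1\le1,\ y\in(1-\|p\|_1)F\}.
$$

**Theorem 9.** In each of the following cases, and for all sufficiently large $T$, there is a link satisfying Assumption 2 with $L=1$ and with the following property. Every algorithm, even one that knows the link, has $Reg_T\ge B\sqrt T/384$ for some convex $f:\mathcal A\to[0,1]$.

(a) $\mathcal A$ is any convex body with $d\ge4$, and $B=(3/2)^{d/6}$.

(b) $\mathcal A$ is any convex body with $s\ge36$, and $B=(s/36)^{d/2}$.

(c) $\mathcal A$ is an $m$-fold pyramid with $256\le m<d$, and $B=(m/128)^{d-m}/(2\sqrt d)$.

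The proof uses the following lemma, in which $\omega(x)$ is the typical price of playing $x$.

**Lemma 10.** Fix a link with $|g|\le1/4$, a random cost $f_\theta$, and $R>0$. Suppose that functions $\omega:\mathcal A\to[R/T,\infty)$ and $I_\theta:\mathcal A\to[0,\infty)$ satisfy, for all $x,y\in\mathcal A$,

$$
\Pr\nolimits_\theta\big(r_\theta(x)\ge\omega(x)\big)\ge\tfrac34,\qquad \mathbb E_\theta I_\theta(x)\le\frac{\omega(x)}R, \tag{6}
$$

$$
G_\theta(x,y)^2\le\frac{r_\theta(x)+r_\theta(y)}R+I_\theta(x)+I_\theta(y). \tag{7}
$$

Then every algorithm has $\mathbb E_\theta Reg_T\ge R/384$.

**[Proof of Theorem 9]** For $\theta\in\mathcal A$, define

$$
f_\theta(x):=\min\{t\in[0,1]:x\in(1-t)\theta+t\mathcal A\}.
$$

Its graph is the lower boundary of the convex hull of $(\theta,0)$ and $\mathcal A\times\{1\}$. So $f_\theta$ is convex and lower semicontinuous, with minimum $0$ and sublevel sets $(1-t)\theta+t\mathcal A$. Since $f_\theta\le1$, condition (7) always holds for

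$$
I_\theta(x)=g(1-f_\theta(x))^2 . \tag{8}
$$

We specify $g$ on some intervals, interpolate linearly between them, and extend it as an odd function. The intervals do not depend on $T$, and the values are proportional to $T^{-1/2}$. For large $T$, the link is thus $1$-Lipschitz and $|g|\le1/4$.

*Case (a).* Let $\theta$ be uniform on $\mathcal A$. Comparing volumes gives $\Pr(f_\theta(x)\le0.4)\le q:=(2/3)^d\le1/4$. Put $R=q^{-1/6}\sqrt T$, $\gamma=R/T$ and $\Gamma=R\gamma^2\ge\gamma$. Let $g$ equal $0$ on $[0,0.3]$, $\gamma$ on $[0.4,0.6]$, and $\Gamma$ on $[0.7,\infty)$.

Take $\omega=\gamma$ and $I_\theta(x)=\Gamma^2\mathbf 1\{f_\theta(x)\le0.4\}$. Then (6) holds because $\Gamma^2q=1/T$. Condition (7) is clear if one of the two costs is at most $0.4$. Otherwise the costs differ by less than $0.6$, so $G_\theta^2\le\gamma^2=\Gamma/R$. If moreover $G_\theta\ne0$, then the larger cost exceeds $0.7$, and that action has regret $\Gamma$. Hence (7) holds.

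*Case (b).* Suppose that $f_v(x)\le t<1$ for all $v\in\mathcal A$. Then $x-\mathcal A\subset\frac t{1-t}(\mathcal A-x)$, so $t\ge s/(1+s)>1-1/s$. The relatively open sets $\{x:f_v(x)>1-1/s\}$ therefore cover $\mathcal A$, and finitely many of them suffice.

The minimax theorem (Sion, 1958) holds for finitely many lower semicontinuous convex functions on a compact convex set. It gives a random point $v$ with $\mathbb E[1-f_v(x)]\le1/s$ for every $x$.

Let $\theta=(v+U)/2$, where $U$ is independent and uniform on $\mathcal A$. Since $t\theta+(1-t)\mathcal A\subset\frac t2v+(1-\frac t2)\mathcal A$, we have $1-f_\theta\le2(1-f_v)$. Markov's inequality gives $\Pr(f_\theta(x)\ge1-8/s)\ge3/4$. Conditioning on $v$ and comparing volumes gives

$$
\Pr(f_\theta(x)\le t)\le\Big(\frac{2t}{1-t}\Big)^d\le(4t)^d\qquad(t\le1/2). \tag{9}
$$

Put $R=(s/36)^{d/2}\sqrt T$ and $\omega=\gamma=R/T$. Let $g$ equal $0$ on $[0,1-9/s]$ and $\gamma$ on $[1-8/s,\infty)$. With the choice (8), we get $\mathbb EI_\theta(x)\le\gamma^2(36/s)^d=1/T$, so (6) holds.

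*Case (c).* We use a staircase in which any action that could reveal one step typically pays the height of the next. Let $\theta=(e_i/2,U/2)$, where $i$ is uniform on $\{1,\dots,m\}$ and $U$ is independent and uniform on $F$. If $x=(p,y)$ has $f_\theta(x)\le t$, then

$$
p_i\ge\frac{1-t}2,\qquad \sum_{k\ne i}p_k\le t,\qquad y\in\frac{1-t}2U+tF. \tag{10}
$$

Put $\beta=32/m$ and $M=(m/128)^{d-m}$. As in (9), the third relation gives

$$
\Pr(f_\theta(x)\le\beta^j)\le(4\beta^j)^{d-m}\le M^{-j}\qquad(j\ge1).
$$

Define

$$
R=M^{1-2^{-d}}\sqrt{T/d},\qquad g_j=\frac{M^{\,j+1-2^{j-d}}}{dR}\quad(1\le j\le d),\qquad g_{d+1}=g_d .
$$

The $g_j$ are non-decreasing, $g_1=R/T$, and $g_j^2M^{-j}=g_{j+1}/(dR)$ for $1\le j\le d$. Let $g$ equal $0$ on $[0,1-\beta]$, $g_j$ on $[1-\beta^j/2,\,1-\beta^{j+1}]$ for $j<d$, and $g_d$ on $[1-\beta^d/2,\infty)$.

Fix $x$. Let $\ell\in\{0,\dots,d\}$ be the largest integer such that $f_{\theta'}(x)\le\beta^\ell$ for some possible value $\theta'$ of $\theta$, and set $\omega(x)=g_{\ell+1}$. By the second relation in (10), applied to $\theta'$, at most $m/8+1\le m/4$ coordinates of $p$ exceed $8\beta^\ell/m$. By the first relation, $f_\theta(x)\ge1-2p_i$. With probability at least $3/4$, we thus have $f_\theta(x)\ge1-\beta^{\ell+1}/2$, and so $r_\theta(x)\ge\omega(x)$. With the choice (8),

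$$
\mathbb EI_\theta(x)\le\sum_{j=1}^{\ell}g_j^2\Pr(f_\theta(x)\le\beta^j)\le\sum_{j=1}^\ell\frac{g_{j+1}}{dR}\le\frac{\omega(x)}R .
$$

Hence (6) holds. Since $M^{2^{-d}}\le2$, we have $R\ge M\sqrt T/(2\sqrt d)$.

In all three cases, Lemma 10 completes the proof. ∎

Theorems 1 and 9 have three consequences for the minimax regret. Each holds for large $T$ and up to powers of $\log(LT)$.

- **Every convex body.** Use (a) when $s<36^2$ and (b) otherwise. The minimax regret is $(1+s)^{\Theta(d)}\sqrt T$ for $d\ge4$.
- **The simplex.** A simplex is an $m$-fold pyramid over a simplex for every $m<d$. Taking $m=\lfloor d/\log d\rfloor$ in (c) shows that the minimax regret is $d^{(1+o(1))d}\sqrt T$.
- **Pyramids over a centered ball.** Such a body projects onto an $m$-simplex, so $s\ge m$. The point $(\frac1{m+2},\dots,\frac1{m+2};0)$ is an average of $m+2$ points of the body, one of which can be any extreme point, so $s\le m+1$. For $256\le m\le d/\log d$, the minimax regret is $(\Theta(s))^d\sqrt T$.

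Locating one good arm among $K$ costs $\sqrt{KT}$ in an ordinary bandit, and this is the mechanism behind (b). The staircase in (c) raises the square root of $K$ to its first power.

## 6 Conclusion

We showed that convexity of the cost gives $\sqrt T$ dueling regret, up to logarithmic factors, for every monotone Lipschitz link. Conditions on the slope and shape of the link serve only to control the dependence on the dimension. Without them this dependence is $(1+s)^{\Theta(d)}$, and on the simplex we determined the leading constant of its exponent.

Two quantitative questions remain open. For a general body of large asymmetry, our bounds differ by a factor of two in the exponent, and we do not know whether $s$ alone determines the exact value. We have also not optimized the polynomial in Theorem 2, whose degree is large.

## A Appendix: Technical Proofs

**[Proof of Lemma 3]** Put $N_0=\lceil d\log_2(1/\rho)\rceil\ge2$ and $\mu=1/(16dN_0)$. We maintain a simplex $S$ and a number $\tau$ such that $Q\le\tau$ on $S$. Initially $\tau=0$ and $S=a+\rho(S^*-a)$, where $S^*$ is a simplex of maximal volume in $D$.

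Each update below at least doubles the volume of $S$ and raises $\tau$ by $1/(2N_0)$. As long as $\tau<1$, the simplex lies in $D$. There can thus be at most $N_0$ updates, and $\tau\le1/2$ throughout.

*Smoothing.* Choose affine coordinates in which $S$ is regular, with centroid $0$ and inradius $1$. Its vertices are $d\,\nu_0,\dots,d\,\nu_d$ for unit vectors $\nu_k$, and $S=\{x:\langle\nu_k,x\rangle\ge-1\text{ for all }k\}$. Put $p(x)=\max_k\langle\nu_k,x\rangle$. Then $-x\in p(x)S$, and so $\|x\|\le d\,p(x)$.

Fix a smooth even density $\psi$ supported in $[-\frac12,\frac12]$. Let $W$ have independent coordinates with density $\sqrt d\,\psi(\sqrt d\,\cdot)$, so that $\|W\|\le1/2$. Define

$$
\hat Q(x)=\mathbb E\,(Q(x+W)-\tau)_+,\qquad \Phi_k(x)=\hat Q(x)-\mu\langle\nu_k,x\rangle .
$$

These functions are smooth, $\Phi_k(0)=0$, and $|\partial_i^2\Phi_k|\le\beta:=d\max\{1,\|\psi''\|_1\}$. Put $\zeta=\mu/(7d^{3/2})$ and $\delta=\zeta^2/(2\beta)$. We can estimate $\Phi_k(x)$ within $\delta/8$ by drawing $\lceil C_0\Lambda(16/\delta)^2\rceil$ samples of $W$ and evaluating each $Q(x+W)$ within $\delta/16$.

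*Local search.* For each $k=0,\dots,d$, start at $x=0$. While $p(x)<3d$, estimate $\Phi_k$ at $x$ and at the neighbors $x\pm(\zeta/\beta)e_i$. Move to a neighbor whose estimate is lower by at least $\delta/2$. If there is none, the search *stalls*.

Every move lowers $\Phi_k$ by at least $\delta/4$. Every iterate has $p(x)\le4d$, and hence $-4d\mu\le\Phi_k(x)\le0$. So there are at most $16d\mu/\delta$ moves, and every iterate has $\hat Q(x)\le4d\mu$.

*Update.* Suppose that a search reaches $p(x)\ge3d$. By quasi-convexity, $Q(x)\le\max\{Q(x+W),Q(x-W)\}$. Since $W$ is symmetric,

$$
Q(x)\le\tau+2\hat Q(x)\le\tau+\frac1{2N_0}.
$$

Replace by $x$ the vertex $d\,\nu_l$ for which $\langle\nu_l,x\rangle=p(x)$. This multiplies the volume by $(1+p(x))/(d+1)\ge2$. We raise $\tau$ by $1/(2N_0)$ and restart with the new simplex.

*Termination.* If all $d+1$ searches stall, return the centroid $c=0$. We claim that $p(y)<8d$ whenever $Q(y)=0$.

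Otherwise, scaling $y$ toward $0$ gives a point $\tilde y$ with $Q(\tilde y)\le\tau$ and $p(\tilde y)=\langle\nu_k,\tilde y\rangle=8d$ for some $k$. Put $y'=\tilde y/2$. As $2W\in S$, we always have $Q(y'+W)\le\tau$. Let $x$ be the point where search $k$ stalled. For $t\in[0,1]$, quasi-convexity gives

$$
\big(Q(x+t(y'-x)+W)-\tau\big)_+\le\big(Q(x+W)-\tau\big)_+ .
$$

Therefore $\langle\nabla\Phi_k(x),y'-x\rangle\le-\mu\langle\nu_k,y'-x\rangle\le-\mu d$. Since $\|y'-x\|\le7d^2$, some partial derivative of $\Phi_k$ at $x$ has absolute value at least $\zeta$. Some neighbor then has a value lower by at least $\delta$, and an estimate lower by at least $3\delta/4$. This contradicts the stall.

By the claim, $z=-y/(9d-1)$ lies in $S$, so it has the required properties. Finally, $N_0$ and $1/\delta$ are at most $\mathsf P$. ∎

**[Proof of Lemma 4]** We show by induction that $G(b,a)\ge u_i$ at the start of step $i$.

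Each term in (2) is a non-decreasing function of a convex function on the convex set $a+\kappa(D-a)$, and $Q=1$ outside this set. Thus $Q$ is quasi-convex.

Let $y\in D$ satisfy $f(y)\le f(a)+w/L$, and let $x=a+\kappa(y-a)$. Then $x$ and all $y_k(x)$ lie on $[a,y]$. Hence $G(y_k(x),a)\le w\le v_k/2$ and $G(b,x)\ge u_i-w$, so $Q(x)=0$. Since $f$ takes values in $[0,1]$, Lemma 3 applies with $\rho=\kappa w/L$.

We use its conclusion for the point $x^*=a+\kappa(a_D-a)$, where $a_D$ minimizes $f$ on $D$. Put $h=H(u_i-2w)$. Both $a$ and the point $z$ given by Lemma 3 satisfy $G(b,\cdot)\ge u_i-2w$. Therefore

$$
\Delta_D(z)\le\Delta_D(b)-h,\qquad \Delta_D(x^*)\le(1-\kappa)(\Delta_D(b)-h).
$$

By convexity,

$$
\Delta_D(c)\le(1-\alpha)(\Delta_D(b)-h). \tag{11}
$$

In particular, $G(b,c)\ge u_i-2w$.

The function $t\mapsto G(c+t(b-c),c)$ starts at $0$, crosses the target $u_i-7w/2$, and is $4dL^2T$-Lipschitz by (1). We bisect with estimates within $w/8$, and stop when an estimate is within $w/4$ of the target. Otherwise the estimate identifies a half-interval that contains a crossing. After $O(\Lambda)$ steps this yields the required point $b'$, and $f(b')\le f(b)$ by convexity.

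Since $G(b',c)<u_i-2w$, we have $f(b')-f(c)<h$. Together with (11), this gives

$$
\Delta_D(b')\le(1-\alpha)\Delta_D(b)+\alpha H(u-2w). \tag{12}
$$

If $a$ is kept, then $G(b',a)\ge u_i-5w=u_{i+1}$. If it is replaced, then $G(b',a)<u_i-4w\le G(b',c)$, so $f(c)<f(a)$ and $G(b',c)\ge u_{i+1}$. This completes the induction, and $u_N=u/2$.

Since $T\ge400$, we have $N\le81d\Lambda^2$ and $L/w\le810\Lambda^2e^{\Lambda}\le e^{3\Lambda}$. Thus $(1-\alpha)^N\le w/L$. Iterating (12) gives $\Delta_D(b)\le H(u-2w)+w/L$ at the end of the epoch. So $g(\Delta_D(b))\le u-w$, and $\Delta_D(b)\le H(u)$.

It follows that $\Delta_D(a)\le H(u)-H(u/2)$. Over $k$ consecutive epochs these upper bounds sum to at most $H(u)$. As $f(a)$ never increases, the last assertion follows. ∎

**[Proof of Lemma 5]** An epoch makes at most $\mathsf P$ estimates of $G$. Each has error parameter at least $u/\mathsf P$ and uses points of $D$. This proves the first assertion.

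By Lemma 4, the two bounds involving $\Gamma$ persist during the epoch. Also $u\le\Gamma$, because initially $u\le G(b,a)\le r(b)$. The points $a$, $b$, $c$ and those used in the bisection have cost at most $f(b)$, and hence regret at most $\Gamma$.

It remains to consider an evaluation of $Q(x)$. Write $y_k=y_k(x)$, so that $y_{k+1}=(a+y_k)/2$ and $y_{n+1}=x$. If the evaluation continues past test $k$, then $G(y_k,a)\le2v_k$, and (3) gives $r(y_{k+1})\le\max\{\Gamma,2v_k\}$. The same bound is trivial for $k=0$, since $v_0=1$.

Using $v_k^2=uv_{k-1}$ and $v_k\ge u$, we find that test $k$ has regret at most

$$
\mathsf P\,\frac{\Gamma+v_{k-1}}{v_k^2}\le\mathsf P\Big(\frac\Gamma{u^2}+\frac1u\Big)\le\frac{2\mathsf P\,\Gamma}{u^2}.
$$

Finally, $v_n\le2u$ by the choice of $n$. So $r(x)\le4\Gamma$ whenever $G(b,x)$ is estimated. ∎

**[Proof of Lemma 6]** Let $M=\max_D\Delta$ and $\Gamma=g(M)=\max_Dr$. The first three epochs play in $D$, so they cost at most $\mathsf P\,\Gamma/u^2$.

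For the initial pair, $H(u)\le f(b)-f(a)\le M$. By convexity, $\min_Df-\min_{\mathcal A}f\le(1-\lambda)\Delta(0)\le M/20$. After three epochs, Lemma 4 therefore gives $\Delta(a)\le M/3+M/20\le M/2$. Thus $g(2\Delta(a))\le\Gamma$ and $r(b)\le\Gamma$. By Lemma 5, the first two epochs on $\mathcal A$ also cost at most $\mathsf P\,\Gamma/u^2$.

Any later epoch, at level $v$, follows two epochs on $\mathcal A$ at levels $4v$ and $2v$. By Lemma 4, it starts with $g(2\Delta(a))\le4v$ and $r(b)\le2v$. Its regret is at most $\mathsf P/v$, and these terms sum to at most $\mathsf P\sqrt T$.

At least one epoch is run on $\mathcal A$, and the last has level below $2T^{-1/2}$. Afterwards $r(b)\le2T^{-1/2}$, so the remaining rounds cost at most $4\sqrt T$. ∎

**[Proof of Lemma 7]** We may assume that some $x\in\mathcal A_{j-1}$ has $r(x)\ge v$, since otherwise there is nothing to prove. Put $h=H(v)>0$ and $\eta=(20s)^{-j}$. Then $\eta^d=K^{-j}$ and $\lambda_j-\lambda_{j-1}\ge19s\eta$. Both assertions are immediate if $\pi\ge\eta^d/6$.

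Subtract a constant so that $f(0)=0$, and put $\Delta_0=\Delta(0)$. Let $f_j=\min_{\mathcal A_j}f$, which is at most $-(1-\eta)\Delta_0$ by convexity.

*A low point.* Let $M$ be a median of $f(U)$, where $U$ is uniform on $\mathcal A_j$. Contracting $\{f\le M\}\cap\mathcal A_j$ toward a minimizer on $\mathcal A_j$ gives

$$
\Pr\big(f(U)\le f_j+\rho(M-f_j)\big)\ge\rho^d/2\qquad(0<\rho\le1).
$$

If $M-f_j\ge2h$, take $\rho=1/2$ and use the pairs $(V,U)$ with $f(V)\ge M$. This gives $\pi\ge2^{-d}/12\ge\eta^d/6$. Otherwise take $\rho=\eta$. Then the event

$$
E=\{f(U)\le-\Delta_0+\eta(\Delta_0+2h)\}
$$

has probability at least $\eta^d/2$. Put $t=h-\Delta_0$. We distinguish two cases.

*Reflection, when $t<\Delta_0/(2s)$.* Here $h\le3\Delta_0/2$, so $f(U)\le-(1-4\eta)\Delta_0$ on $E$. Convexity and $f(0)=0$ give $f(-U/s)\ge-f(U)/s$. Hence, on $E$,

$$
f(-U/s)-f(U)\ge\Big(1+\frac1s\Big)\Big(1-\frac1{5s}\Big)\Delta_0\ge\Big(1+\frac3{5s}\Big)\Delta_0\ge h .
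$$

The pairs $(-U/s,U)$ thus give $\pi\ge\eta^d/6$.

*Dilation, when $t\ge\Delta_0/(2s)$.* Here $t>0$ and $\Delta_0+2h\le8st$. Since $f(x)\ge t>0$, we have $\lambda_{j-1}>0$. On $E$, every point $X$ with

$$
f(X)\ge(1+8s\eta)\,t \tag{13}
$$

satisfies $f(X)-f(U)\ge h$.

If $r(\lambda_{j-1}Z)\ge v$, then $f(\lambda_{j-1}Z)\ge t$. By convexity, $f(\lambda_jZ)\ge(\lambda_j/\lambda_{j-1})t$, so $\lambda_jZ$ satisfies (13). One of the first two components of $\pi_j$ is the law of $(\lambda_jZ,U)$ with $Z$ independent of $U$. Thus $\pi\ge\Pr(r(\lambda_{j-1}Z)\ge v)\,\eta^d/6$, which is (i).

For (ii), the point $x'=(1+8s\eta)x$ satisfies (13). The symmetric body $S=2s\eta(\mathcal A\cap-\mathcal A)$ contains $2\eta\mathcal A$, and $x'+S\subset(\lambda_{j-1}+10s\eta)\mathcal A\subset\mathcal A_j$. For every $y\in S$, at least one of $x'\pm y$ has cost at least $f(x')$. So $V$ satisfies (13) with probability at least $(2\eta)^d/2\ge\eta^d$. The pairs $(V,U)$ give $\pi\ge\eta^{2d}/6$, which proves (ii). ∎

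**[Proof of Lemma 10]** By conditioning on its internal randomness, we may assume that the algorithm is deterministic. Let $P_\theta$ be the law of the outcomes under $f_\theta$, and let $P_0$ be their law when all outcomes are fair coins.

Put $\delta=1/96$. Let $\tau$ be the first round at which the total price $\sum_t(\omega(x_t)+\omega(x_t'))$ reaches $2\delta R$. Since $\omega\ge R/T$, we have $\tau\le T$. Let $\tau_\theta$ be the earlier of $\tau$ and the first round at which the total regret under $f_\theta$ reaches $\delta R$. Let $E_\theta$ be the event that this regret has reached $\delta R$ by round $\tau_\theta$. The actions of a round are determined by earlier outcomes, so $\tau_\theta-1$ is a stopping time and $E_\theta$ is determined by the outcomes up to it.

Fix a sequence of outcomes. By (6), the actions up to round $\tau$ with $r_\theta<\omega$ carry at most a quarter of the total price in expectation over $\theta$. With probability at least $1/2$ they carry at most half of it, and then $E_\theta$ occurs. Hence $\mathbb E_\theta P_0(E_\theta)\ge1/2$.

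For $|G|\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+G))=-\tfrac12\log(1-4G^2)\le4G^2$. By the chain rule and (7), the divergence from $P_0$ to $P_\theta$ for the outcomes before round $\tau_\theta$ is at most

$$
4\,\mathbb E_0\sum_{t<\tau_\theta}G_\theta(x_t,x_t')^2\le4\delta+4\,\mathbb E_0\sum_{t<\tau}\big(I_\theta(x_t)+I_\theta(x_t')\big).
$$

By (6) and the definition of $\tau$, the average of this bound over $\theta$ is at most $12\delta$. The inequalities of Pinsker and Jensen now give

$$
\mathbb E_\theta P_\theta(E_\theta)\ge\tfrac12-\sqrt{6\delta}=\tfrac14 .
$$

The average regret is therefore at least $\delta R/4=R/384$. ∎
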